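# Peer-to-Peer Graph Diffusion: Linear Convergence by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasanakis, Papadopoulos and Kompatsiaris introduced p2pGNN, in which devices compute personalized PageRank from the last values received over randomly available links. Their main theorem says that, if the personalization converges in distribution with linear rate, then device estimates converge in the same way to the centralized outcome. We prove this theorem with one linear system and one induction. Damped and undamped diffusion, training nodes, unequal communication probabilities and evolving personalization are handled together, without spectral theory or any external convergence result. We correct misprinted indices in the update rule and state the assumptions that the original leaves implicit. The proof also gives an explicit rate, which is the best possible general bound for damped diffusion.

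## I. Introduction

Devices in a peer-to-peer network can improve their predictions by consulting their neighbors, but they rarely choose when those neighbors are reachable. In a decentralized social application, for instance, two friends may be online together only occasionally. A natural remedy is to keep the last value heard from each neighbor in a *cache* and compute with it until a new one arrives.

Krasanakis et al. [1] use this remedy to decentralize the diffusion stage of a graph neural network (GNN). Their Theorem 1 asserts that the error vanishes exponentially fast, even if the diffused predictions are still being trained. A proof has to deal with three difficulties: caches can be arbitrarily old, the input changes over time, and one of the two required diffusions has no damping.

The argument in [1] has five stages. It removes the training nodes, identifies the limit through eigenvalues, treats undamped diffusion separately as a Markov chain, reduces to equal communication probabilities, and estimates a spectral radius. It also has gaps. Removing the training nodes makes the undamped system singular, and the recursion used for the rate omits the values retained on inactive links.

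We make two contributions. The first is a complete proof that needs none of those stages. We assign a weight to each node and bound the expected error of each cache by a shrinking multiple of its sender's weight. A fresh message satisfies this bound with room to spare. Since a cache receives a fresh message with positive probability, the bound shrinks at every step.

The second is an account of the theorem's scope. We determine when its centralized target exists, show that our rate is sharp, and extend convergence to personalization that depends arbitrarily on the communications. The main proof does not use these additions.

## II. Background

### A. Decoupled Graph Neural Networks

Decoupled GNNs make predictions from node features and then smooth them over a graph, often with personalized PageRank [2]. The architecture of Huang et al. [3] first spreads the errors observed at training nodes and then smooths the corrected predictions. In p2pGNN, both operations run concurrently, and the output of the first feeds the second. The convergence theorem must therefore allow random, time-varying inputs.

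### B. Asynchronous Iterations

Iteration with outdated values goes back to Chazan and Miranker [4], whose analysis uses Perron–Frobenius theory and bounded delays. Lubachevsky and Mitra [5] treat nonnegative matrices of unit spectral radius. The theory of weighted maximum norm contractions [6] permits unbounded delays, but rates require further control of those delays [7]. Bernstein and Dall'Anese [8] track moving fixed points when delays are bounded.

We know of no other proof written for the theorem of [1]. The closest general results concern randomized updates. Combettes and Pesquet [9] prove linear mean-square convergence of random block updates with errors, for contractions in a Hilbert norm. Using their result here would first require constructing such a norm on the caches. Frommer and Szyld [10] analyze randomized relaxation of a fixed linear system in an $\ell_1$ norm weighted by a Perron vector, with a separate step for reducible matrices. Bastianello et al. [11] bound expected errors coordinate by coordinate, as we do, but in the cited version assume that each coordinate contracts on its own. Teke and Vaidyanathan [12] study graph filters in which randomly activated nodes broadcast to their neighbors' buffers.

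Our ingredients are classical. The weights are the expected termination times used for stochastic shortest paths [13, Sec. 2.2], and their positivity is the discrete minimum principle. Averaging over whether a coordinate is updated is the usual step in [9]–[11]. The simplification comes from applying these weights to the expected errors of individual caches. Delays then never appear, and the slack in the weight equation absorbs the moving input.

## III. Convergence of Peer-to-Peer Diffusion

### A. Problem Formulation

Let $A\in\{0,1\}^{N\times N}$ be an adjacency matrix with degrees $D_u=\sum_v A[u,v]>0$, and let $D=\operatorname{diag}(D_u)$. A *link* is an ordered pair $(u,v)$ with $A[u,v]=1$. Let $A_{mask}$ be obtained from $A$ by setting any chosen entries to zero. In [1], these are the off-diagonal entries in the columns of training nodes. Let $P_\gamma$ be a fixed diagonal matrix.

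Given constant personalization vectors $\pi_0[u]\in\mathbb R^C$, the centralized target is

$$
\pi_\infty=\big(I-aD^{-d}A_{mask}D^{d-1}\big)^{-1}P_\gamma\pi_0 . \tag{1}
$$

We allow every $a\in[0,1]$ and every real $d$, which includes all cases of [1]. Any statement about $\pi_\infty$ presupposes that the inverse in (1) exists, and we assume so. Subsection IV-A shows that this is automatic for $a<1$ and characterizes it for $a=1$.

### B. Communication Protocol

The entry $A_{com}(t)[u,v]\in\{0,1\}$ indicates whether $u$ hears from $v$ at time $t$. On each link it has a fixed mean $p_{uv}$. Linked devices keep communicating [1, Sec. III-B], so

$$p=\min_{\text{links }(u,v)}p_{uv}>0 .$$

Each matrix $A_{com}(t+1)$ is independent of all communications and personalizations up to time $t$. Personalization may thus depend on past exchanges. Different links need not be independent within a time step.

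Device $u$ holds an integrable personalization $S_0(t)[u]$, an estimate $S(t)[u,u]$, and a cache $S(t)[u,v]$ for each link $(u,v)$. A self-link, if present, has a cache of its own, distinct from the estimate. Caches start at arbitrary constants, and the updates are

$$
\begin{aligned}
S(t)[u,u]&=P_\gamma[u,u]\,S_0(t)[u]+\frac{a}{D_u^{d}}\sum_v A_{mask}[u,v]\,S(t)[u,v],\\
S(t+1)[u,v]&=\begin{cases}S(t)[v,v]/D_v^{1-d}&\text{if }A_{com}(t+1)[u,v]=1,\\ S(t)[u,v]&\text{otherwise.}\end{cases}
\end{aligned}\tag{2}
$$

This is rule (3) of [1] with its indices corrected to agree with the accompanying text and Algorithm 2 there: a device sums its own caches, and sender and receiver each normalize by their own degree. The rule as printed does not have (1) as its limit (Subsection IV-A).

### C. Notions of Convergence

A quantity vanishes *with linear rate* if it is $O(\rho^t)$ for some $\rho<1$. The phrase "convergence in distribution" has two readings in [1]. We cover both by letting $\|X\|$ denote either one of the seminorms

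$$|\mathbb E X|\qquad\text{or}\qquad \mathbb E|X| ,$$

where $|\cdot|$ is the Euclidean norm.

The first measures convergence of means, which is how [1] explains the phrase and what its proof addresses. The second measures convergence in distribution in the standard sense, because $\mathbb E|X|$ is the Wasserstein distance from the law of $X$ to the point mass at zero.

One may equally use the Lévy–Prokhorov distance to that point mass, $\kappa=\inf\{\epsilon>0:\mathbb P(|X|>\epsilon)\le\epsilon\}$. Markov's inequality gives $\kappa^2\le\mathbb E|X|$, and splitting at $|X|=\kappa$ gives $\mathbb E|X|\le(1+B)\kappa$ when $|X|\le B$ (see also [14]). For the bounded personalization of [1], linear rates in $\kappa$ therefore transfer into the hypothesis below and out of its conclusion.

Besides homogeneity and the triangle inequality, we use one property of both seminorms: $\|\mathbf 1_E X\|=\mathbb P(E)\|X\|$ whenever the event $E$ is independent of $X$.

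### D. Peer-to-Peer Personalized PageRank

**Theorem 1** (Theorem 1 of [1]). *If $\|S_0(t)[u]-\pi_0[u]\|$ vanishes with linear rate for every $u$, then so does $\|S(t)[u,u]-\pi_\infty[u]\|$.*

*Proof.* The matrix $Q=aD^{-1}A_{mask}$ is nonnegative, with row sums at most $1$. Define the errors of estimates, caches and inputs by

$$
x_u(t)=\frac{S(t)[u,u]-\pi_\infty[u]}{D_u^{1-d}},\qquad
y_{uv}(t)=S(t)[u,v]-\frac{\pi_\infty[v]}{D_v^{1-d}},\qquad
b_u(t)=\frac{P_\gamma[u,u]\,(S_0(t)[u]-\pi_0[u])}{D_u^{1-d}} .
$$

Subtracting the equation $\pi_\infty=P_\gamma\pi_0+aD^{-d}A_{mask}D^{d-1}\pi_\infty$ from (2) gives

$$
x_u(t)=b_u(t)+\sum_v Q[u,v]\,y_{uv}(t),\qquad
y_{uv}(t+1)=\begin{cases}x_v(t)&\text{if }A_{com}(t+1)[u,v]=1,\\ y_{uv}(t)&\text{otherwise.}\end{cases}\tag{3}
$$

Conjugating the matrix inverted in (1) by $D^{d-1}$ gives $I-Q$. Hence there is a vector $w$ with

$$w=\mathbf 1+Qw. \tag{4}$$

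Its smallest entry satisfies $w_u\ge1+qw_u$, where $q\in[0,1]$ is the sum of row $u$ of $Q$. Thus $(1-q)w_u\ge 1$, and all entries of $w$ are at least $1$. Let $W$ be the largest.

Choose $\rho<1$ and $c\ge0$ such that $\rho>1-p/W$ and $\|b_u(t)\|\le c\rho^t$ for all $u,t$. Since $p>(1-\rho)W$, every large enough $K$ satisfies $p(K-c)\ge(1-\rho)KW$ and exceeds $c$ and all $\|y_{uv}(0)\|$. Fix such a $K$. We claim that, on every link,

$$\|y_{uv}(t)\|\le K\rho^t w_v. \tag{5}$$

This holds at $t=0$. If it holds at time $t$, then (3) and (4) give, at every node,

$$\|x_u(t)\|\le c\rho^t+K\rho^t(w_u-1)=\rho^t\big(Kw_u-(K-c)\big). \tag{6}$$

The next communication is independent of $x_v(t)$ and $y_{uv}(t)$, so

$$
\begin{aligned}
\|y_{uv}(t+1)\|&\le p_{uv}\|x_v(t)\|+(1-p_{uv})\|y_{uv}(t)\|\\
&\le\rho^t\big(Kw_v-p(K-c)\big)\\
&\le K\rho^{t+1}w_v .
\end{aligned}
$$

Thus (5) and (6) hold for all $t$, and (6) proves the theorem. ∎

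Theorem 1 applies in turn to the two diffusions of p2pGNN, when each follows (2). The personalization of the second is a fixed affine function of the current base predictions and the current estimates of the first. If base predictions converge with linear rate, then so does this personalization, and hence so do the final predictions.

## IV. Scope and Examples

### A. The Assumptions

We check that the conventions of Section III do not weaken the original claim. Below, the *two-node network* consists of two linked devices with no masking, $P_\gamma=I$ and zero initial caches. At each step, they exchange values with probability $p\in(0,1)$.

*Update indices.* The printed local update in [1] sums $A_{mask}[u,v]D_u^{d-1}S(t)[v,v]$, and so reads no caches. Take a triangle with no masking, $P_\gamma=I$, $a=d=1/2$ and all personalizations equal to $1$. The printed rule forces every estimate to equal $2+\sqrt2$, whereas (1) equals $2$. A correction is therefore necessary.

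*Positive probabilities.* If the two nodes never communicate, their estimates equal their personalizations, which in general differ from (1).

*Existence of the target.* The following standard fact settles when (1) is defined.

**Proposition 1.** *The inverse in (1) exists if $a<1$. If $a=1$ and $A$ is symmetric, it exists exactly when every connected component contains a masked link.*

*Proof.* Suppose that $z=Qz$ with $z\neq0$. After a change of sign, the maximum $m$ of $z$ is positive. At a node $u$ attaining it, the equation $m=\sum_vQ[u,v]z_v$ forces row $u$ to sum to $1$. Hence $a=1$, no link $(u,v)$ is masked, and all neighbors of $u$ also attain $m$. For symmetric $A$, repeating this shows that the component of $u$ has no masked link. Conversely, if $a=1$, the indicator vector of such a component is fixed by $Q$. ∎

With the mask of [1], a component of two or more nodes has a masked link exactly when it has a training node. Without this condition, convergence can fail: in the two-node network with $a=1$ and unit personalization, every exchange raises both estimates by $1$. In p2pGNN, the undamped diffusion has zero input on components without training nodes. Zero caches remain zero there, and Theorem 1 applies to the components with a masked link.

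*Independence from past personalization.* For convergence of means, personalization must not anticipate communication. In the two-node network with $0<a<1$, give both nodes the personalization $A_{com}(t+1)[1,2]-p$. It has mean zero, but equals $1-p$ whenever it is transmitted. The mean estimates then tend to $a(1-p)/(1-a)\ne0$. For convergence in distribution in the standard sense, Theorem 2 below removes this assumption.

*Constant limits.* For convergence of means, a random $\pi_0$ can be replaced by its mean. In the standard sense, convergence of laws to a nonconstant limit is not enough. In the two-node network with $a=1/2$, let $\xi$ be a uniform random sign and give both nodes the personalization $(-1)^t\xi$, which always has the law of $\xi$. All stored values lie in $[-2,2]$, so after an exchange the estimates have magnitude at most $\frac12+\frac14\cdot2=1$. This happens with probability $p$ at each step, whereas the target $2\xi$ has magnitude $2$.

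### B. Dependent Personalization

A classifier trained by gossip may approach a random limit that depends on the entire communication sequence. A comparison argument covers this situation too.

**Theorem 2.** *Let the matrices $A_{com}(t)$ be independent over time, with fixed positive means on links. Let $S_0(t)$ and $\pi_0$ be integrable and depend on these matrices in any way. If $\mathbb E|S_0(t)[u]-\pi_0[u]|=O(r^t)$ for all $u$ and some $r\in(0,1)$, then there is $\lambda\in(0,1)$ such that*

$$\mathbb P\big(|S(t)[u,u]-\pi_\infty[u]|>\lambda^t\big)=O(\lambda^t).$$

*In particular, convergence has linear rate both in Lévy–Prokhorov distance and almost surely.*

*Proof.* Recursion (3) holds on every sample path. The random variable

$$Z=\max_{(u,v)}|y_{uv}(0)|+\sum_{t\ge0}\sum_u r^{-t/2}|b_u(t)|$$

has finite mean. Let $\bar x,\bar y$ be the scalar solution of (3) with the same communications, inputs $r^{t/2}$ and initial caches $1$. Since $Q\ge0$, induction gives $|y_{uv}(t)|\le Z\bar y_{uv}(t)$ and $|x_u(t)|\le Z\bar x_u(t)$.

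The new inputs are deterministic, so (6) applies and gives $\mathbb E\bar x_u(t)=O(\rho^t)$ for some $\rho\in(0,1)$. By Cauchy–Schwarz,

$$\mathbb E|x_u(t)|^{1/2}\le\big(\mathbb EZ\cdot\mathbb E\bar x_u(t)\big)^{1/2}=O(\rho^{t/2}).$$

Markov's inequality yields the displayed claim with $\lambda=\rho^{1/3}$. The Lévy–Prokhorov bound follows from the definition of that distance, and the almost sure rate follows from the Borel–Cantelli lemma. ∎

### C. Convergence Speed

If the personalization error is $O(r^t)$, the proof of Theorem 1 gives error $O(\rho^t)$ for every $\rho\in[r,1)$ with $\rho>1-p/W$. For $a<1$, the largest entry in (4) satisfies $W\le1+aW$. On every graph, it is therefore enough that $\rho\ge r$ and

$$\rho>1-p(1-a).$$

This threshold cannot be lowered in general. Take $0<a<1$, no masking, zero personalization, all initial caches equal to $1$, and all $p_{uv}=p$. Taking means in (3) gives exactly

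$$\mathbb E\,y_{uv}(t)=\big(1-p(1-a)\big)^t,\qquad \mathbb E\,x_u(t)=a\big(1-p(1-a)\big)^t .$$

For $p<1$, this example also rules out the factor of at most $ap$ that appears at the end of the proof in [1], though not in its theorem statement. The corrected threshold gives a time scale of $1/(p(1-a))$. This is consistent with the observation in [1] that halving communication rates at most doubles convergence time.

## V. Conclusions and Future Work

We proved the convergence theorem of p2pGNN by solving $w=\mathbf 1+Qw$ and propagating one bound on each cache. The same induction covers every mask and normalization for which the centralized target exists, and it gives a sharp general rate for damped diffusion. Its independence assumption excludes devices whose availability is correlated over time. A natural next step is to seek an equally short argument for Markovian availability, possibly with weights that also depend on link states.
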